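\documentclass[fleqn,11pt,oneside]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ai}{\operatorname{Ai}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}{5.8in}
How far can a beam of finite energy carry a given intensity along a curved
path? We study this question for the paraxial wave equation in one transverse
dimension. We prove that every beam $\Phi$ of unit energy and every convex
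$C^1$ trajectory $\gamma$ satisfy
$\int|\Phi(\gamma(t),t)|^2\gamma''(t)^{1/3}\d t<18.5$. For parabolas the best
constant is $2.86\ldots$, and we exhibit trajectories for which it is strictly
larger. We also characterize all measures on a convex $C^1$ trajectory for
which such an inequality holds, and determine the best constant up to an
absolute factor. Finally, we examine the Airy eigenfunction beams of Shen and
Serkh. We measure propagation distance by the axial length over which the
intensity on the Airy parabola exceeds a threshold. As the threshold tends to
zero, the distance reached by the best eigenfunction beam can be improved by a
factor of exactly $\pi$, and we construct Airy-bandlimited beams that realize
the improvement.

\medskip\noindent
{\bf Keywords:} {\it Finite-energy Airy beam; Accelerating beam; Airy integral
operator; Trace inequality; Affine arclength; Schr\"odinger equation}
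\end{minipage}

\vspace{0.7in}
{\large\bf On the Propagation Limits of Finite-Energy Accelerating Beams}

\vspace{0.2in}
\end{center}

\newpage
\tableofcontents

\section{Introduction}

Accelerating beams are waves whose brightest lobe follows a curved path in
free space. They have found uses in particle manipulation, imaging and
material processing (see \cite{review} for a survey), and more recently in
wireless communications \cite{darsena}. The basic example is the Airy beam
\cite{berry}, which follows a parabola forever but has infinite energy. A
realizable beam, such as the finite Airy beam of \cite{sivi}, eventually fades.
It is thus natural to ask what the best trade-off between energy, intensity
and distance is.

In \cite{shen}, Shen and Serkh proved an uncertainty principle for the Airy
transform, whose extremal functions are the leading eigenfunctions
$\psi_{0,c}$ of the Airy integral operator. From these they built a family of
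finite-energy Airy beams, which they described as optimal, both in the
concentration of the initial profile and in diffraction-free distance. Their
extremal theorem concerns the initial profile. The distance is supported by a
qualitative argument and by simulations, and is not given a formal definition.

There are two ways in which one might improve on such a beam: by changing the
initial profile, and by changing the trajectory. Ray optics produces beams
that follow a prescribed smooth convex curve \cite{green}, even with a
prescribed amplitude along it \cite{gouts}, and it predicts that the width of
the main lobe is inversely proportional to the cube root of the curvature (see
Section 4 of \cite{review}). However, these are asymptotic descriptions of
particular beams, and they place no limit on what an arbitrary beam can do.

In this paper, we prove such a limit for the paraxial wave equation in one
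transverse dimension. If $\gamma$ is any convex $C^1$ function on an open
interval and $\Phi$ is any beam of energy $E$, then
\begin{align}
\int|\Phi(\gamma(t),t)|^2\,\gamma''(t)^{1/3}\d t\le 18.5\,E\label{main}
\end{align}
(Theorem \ref{thm:main}). The measure in (\ref{main}) is the affine arclength
of the trajectory. For parabolas the best constant is $2.86\ldots$, so no
convex trajectory improves on the parabola by a factor of $6.5$. On the other
hand, we show that the parabola is not extremal (Theorem \ref{thm:sqrt}). We
do not determine the best constant in (\ref{main}).

We then replace affine arclength by an arbitrary measure. We show that an
inequality of the form (\ref{main}) holds if and only if an explicit condition
holds uniformly on those arcs of $\gamma$ that are straight to within a
diffraction width (Theorem \ref{thm:char}). This determines, up to an absolute
factor, the least energy needed to produce prescribed mean intensities on
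such arcs (Theorem \ref{thm:cost}).

Estimates for waves on curves have a long history. For a straight line, the
admissible measures are found by combining the smoothing identity of
\cite{kpv} with the theorem of Kerman and Sawyer \cite{ks}. For a parabola
with the measure $\mathrm{d}t$, the estimate is Plancherel's theorem in an
accelerating frame (see \cite{avron} for this change of frame). The gain due
to nonvanishing curvature is known for the wave equation and for Laplace
eigenfunctions \cite{tataru,bgt}, with constants depending on the curve, and
weights carried by a circle were studied in \cite{bcsv}. Bounds that are
uniform over convex curves are known when the curve lies in frequency space
\cite{sjolin,frac}. Recently, Trapasso \cite{trapasso} obtained one in phase
space, for integrals of the Wigner distribution over convex sets. Theorem
\ref{thm:char} shares with his work the division of a convex graph into cells
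on which curvature is negligible. We know of no earlier result that gives
(\ref{main}) uniformly over convex curves in physical space. Our main step is
to split the spectrum of the beam at the current slope of the trajectory,
after which the resulting kernels can be estimated in absolute value.

Finally, we return to the beams of \cite{shen}. For a beam of unit energy, we
define the propagation distance as the axial length over which the intensity
on a translate of the Airy parabola is at least $\theta$. With $A=\max|\ai|$,
the longest possible distance is $4\pi A^2/\theta-O(1)$, and Airy-bandlimited
beams reach it up to an additive constant (Theorem \ref{thm:opt}). The best
eigenfunction beam reaches $(4A^2+o(1))/\theta$ as $\theta\to0$ (Theorem
\ref{thm:eig}). In this sense, the eigenfunction beams can be improved by a
factor of $\pi$, and by no more.

\section{Mathematical Preliminaries}

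In this section, we fix our notation and state the known results that we use.
We write $X\lesssim Y$ when $X$ is at most an absolute constant times $Y$, and
denote Lebesgue measure by $|\cdot|$.

\subsection{The Airy function}

The following facts can be found in \cite{vallee}. The function $\ai$ solves
$\ai''(x)=x\ai(x)$, tends to zero as $x\to\pm\infty$, and is positive for
$x>-2.33$. Its modulus is largest at $x_*=-1.0187\ldots$, and we set
\begin{align}
A=\ai(x_*)=0.5356\ldots,\qquad N_{\ai}=2^{5/3}\pi A^2=2.861\ldots.
\end{align}
The standard integral representation of $\ai^2$ can be written as
\begin{align}
2^{5/3}\pi\ai(-2^{1/3}q)^2=2\Re\int_0^{\infty e^{-i\pi/6}}
(2\pi i r)^{-1/2}e^{-ir^3/24+iqr}\d r,\quad q\in\R.\label{aisq}
\end{align}

\subsection{Beams and trajectories}

We denote the transverse coordinate by $x$ and the axial coordinate by $t$.

\begin{definition}
The beam with initial profile $f\in L^2(\R)$ is the solution
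\begin{align}
\Phi(x,t)=\frac1{\sqrt{2\pi}}\int_\R\hat f(p)e^{i(xp-tp^2/2)}\d p
\end{align}
of the paraxial wave equation $i\Phi_t+\frac12\Phi_{xx}=0$. Its energy is
$\norm f_2^2$, and its intensity is $|\Phi|^2$.
\end{definition}

\begin{definition}
A trajectory is a convex $C^1$ function $\gamma$ on an open interval
$J\subset\R$. Given a locally finite positive Borel measure $\mu$ on $J$, we
let $N(\gamma,\mu)\in[0,\infty]$ denote the least constant such that
\begin{align}
\int_J|\Phi(\gamma(t),t)|^2\d\mu(t)\le N(\gamma,\mu)\norm f_2^2\label{trace}
\end{align}
for all Schwartz functions $f$. The derivative $\gamma''$ exists almost
everywhere and is locally integrable, and we write
$\mathrm{d}\mu_\gamma=\gamma''(t)^{1/3}\d t$.
\end{definition}

When $N(\gamma,\mu)<\infty$, the map $f\mapsto\Phi(\gamma(t),t)$ extends by
continuity to a map from $L^2(\R)$ to $L^2(\mu)$. This is how we interpret the
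values of a general finite-energy beam on a trajectory.

\subsection{Airy-bandlimited beams and eigenfunction beams}

The Airy transform $\sigma\mapsto\int\ai(\cdot+v)\sigma(v)\d v$ is unitary on
$L^2(\R)$ and maps the Schwartz class onto itself. Thus, every beam is a
superposition of translated Airy beams,
\begin{align}
\Phi(x,t)=\int_\R\sigma(v)\ai\Bigl(x+v-\frac{t^2}4\Bigr)
e^{i((x+v)t/2-t^3/12)}\d v,
\end{align}
with energy $\norm\sigma_2^2$ (see Section 5.2 of \cite{shen}). We call
$\sigma$ the density of the beam. Following \cite{shen}, the beam is called
Airy-bandlimited if the support of $\sigma$ is bounded on the left. For each
$y\in\R$,
\begin{align}
\Bigl|\Phi\Bigl(y+\frac{t^2}4,t\Bigr)\Bigr|
=\Bigl|\int_\R\sigma(v)\ai(y+v)e^{ivt/2}\d v\Bigr|,\label{onpar}
\end{align}
so Plancherel's theorem gives
\begin{align}
\int_\R\Bigl|\Phi\Bigl(y+\frac{t^2}4,t\Bigr)\Bigr|^2\d t
=4\pi\int_\R|\sigma(v)|^2\ai(y+v)^2\d v\le4\pi A^2\norm\sigma_2^2.
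\label{planch}
\end{align}
By concentrating $\sigma$ near $x_*-y$, we see that
$N(\gamma,\mu_\gamma)=N_{\ai}$ for $\gamma(t)=y+t^2/4$ on $\R$. By scaling and
Galilean invariance, the same is true of every convex parabola.

\begin{definition}
Given $c\in\R$, let $\mathcal T_c$ be the operator on $L^2[0,\infty)$ with
kernel $\ai(x+y+c)$, and let $\psi_{0,c}$ be its normalized eigenfunction for
the eigenvalue of largest modulus. The eigenfunction beam with parameter $c$
is the beam whose density is $\psi_{0,c}$, extended by zero.
\end{definition}

The function $\psi_{0,c}$ is also the ground state of the commuting operator
$-\frac{d}{dx}x\frac{d}{dx}+x^2+cx$ (see \cite{tw}, and Section 2.2.3 of
\cite{shen}). In other words, it can be taken to be positive, and it minimizes
\begin{align}
\int_0^\infty\bigl(x\psi'(x)^2+(x^2+cx)\psi(x)^2\bigr)\d x\label{form}
\end{align}
subject to $\norm\psi_2=1$.

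\subsection{Two theorems from analysis}

The first theorem is the dual form of the trace theorem of \cite{ks} for the
Riesz potential of order $1/4$ on $L^2(\R)$.

\begin{theorem}[Kerman--Sawyer]\label{thm:ks}
Let $\nu$ be a finite positive Borel measure on $\R$ such that
$\iint_{I\times I}|t-s|^{-1/2}\d\nu\d\nu\le B\nu(I)$ for all intervals $I$.
Then, for all $g\ge0$,
\begin{align}
\iint|t-s|^{-1/2}g(t)g(s)\d\nu(t)\d\nu(s)\lesssim B\int g^2\d\nu.
\end{align}
\end{theorem}

The second is the complex plank theorem \cite{ball}.

\begin{theorem}[Ball]\label{thm:ball}
Let $e_1,\dots,e_n$ be unit vectors in a complex Hilbert space, and let
$r_1,\dots,r_n\ge0$. Then there is a vector $f$ with $\norm f^2=\sum r_j^2$
and $|\langle f,e_j\rangle|\ge r_j$ for all $j$.
\end{theorem}

\section{Analytical Apparatus}

In this section, we bound $N(\gamma,\mu)$ from above and from below in terms
of positive kernels.

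\subsection{Quantities associated with an arc}

\begin{definition}
Given a trajectory $\gamma$ and points $s<t$ in $J$, let
\begin{gather}
T=t-s,\qquad V=\gamma'(t)-\gamma'(s),\\
h=\gamma(s)-\gamma(t)+T\gamma'(t)
=\int_s^t\bigl(\gamma'(t)-\gamma'(r)\bigr)\d r,\label{hdef}\\
H=h/\sqrt T,\qquad S=V\sqrt T.
\end{gather}
We call $V$ the slope increment of $[s,t]$. We say that $[s,t]$ is flat if
$S\le1$, and that it is a cell if $S=1$.
\end{definition}

By convexity, $0\le H\le S$, and each of $T,V,h,S$ is nondecreasing in $t$ and
nonincreasing in $s$. Thus, subintervals of flat intervals are flat, and a
flat interval cannot contain two non-overlapping cells. Over a flat interval,
the trajectory stays within the diffraction width $\sqrt T$ of a straight line.

\subsection{Reduction to a positive kernel}

\begin{lemma}\label{lem:fresnel}
For $T>0$ and $h\ge0$,
\begin{align}
\Bigl|\int_0^\infty e^{-i(hq+Tq^2/2)}\d q\Bigr|
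\le\min\Bigl(\sqrt{\frac\pi{2T}},\frac1h\Bigr).\label{kdef}
\end{align}
\end{lemma}

\begin{proof}
By scaling, assume that $T=1$. After rotating the contour by $-\pi/4$, the
left side becomes $|\int_0^\infty e^{-zr-r^2/2}\d r|$, where $z=e^{i\pi/4}h$.
This is at most $\sqrt{\pi/2}$. For $h>0$, write $e^{-r^2/2}$ as the mean of
$\cos(ru)$ over a standard Gaussian variable $u$. The integral is then the
mean of $z/(z^2+u^2)$, whose modulus is at most $1/h$, since $z^2=ih^2$.
\end{proof}

Given a trajectory and $s<t$, we denote the right side of (\ref{kdef}) by
$k(t,s)$.

\begin{theorem}\label{thm:reduce}
Suppose that $\mu$ has no atoms, and that
\begin{align}
\iint_{s<t}k(t,s)g(t)g(s)\d\mu(t)\d\mu(s)\le M\int g^2\d\mu\label{posker}
\end{align}
for all $g\ge0$. Suppose further that the same holds after $\gamma$ and $\mu$
are reflected by $t\mapsto-t$. Then $N(\gamma,\mu)\le4M/\pi$.
\end{theorem}

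\begin{proof}
Write $\Phi(\gamma(t),t)=U_+\hat f(t)+U_-\hat f(t)$, where
\begin{align}
U_\pm\phi(t)=\frac1{\sqrt{2\pi}}\int_{\pm(p-\gamma'(t))>0}
\phi(p)e^{i(\gamma(t)p-tp^2/2)}\d p.
\end{align}
Let $g$ be bounded and compactly supported in $J$. Since $\gamma'$ is
nondecreasing and the diagonal is $\mu\times\mu$-null, the formal adjoint of
$U_+$ satisfies, for all large $R$,
\begin{gather}
\int_{-\infty}^R|U_+^*g|^2\d p
=\frac1\pi\Re\iint_{s<t}K_R(t,s)\overline{g(t)}g(s)\d\mu(t)\d\mu(s),\\
K_R(t,s)=\int_{\gamma'(t)}^Re^{i((\gamma(t)-\gamma(s))p-Tp^2/2)}\d p.
\end{gather}
Under the substitution $p=\gamma'(t)+q$, the phase becomes $-hq-Tq^2/2$ plus a
constant. Hence $|K_\infty|\le k$ by Lemma \ref{lem:fresnel}. The integral
from $R$ to $\infty$ has the same form with a larger value of $h$, so
$|K_R|\le2k$. By (\ref{posker}) and dominated convergence,
$\norm{U_+^*g}_2^2\le(M/\pi)\norm g_{L^2(\mu)}^2$. By duality,
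$\norm{U_+}\le\sqrt{M/\pi}$.

Finally, $\overline{U_-\phi(-t)}$ is the result of applying the operator $U_+$
of the reflected trajectory to $\overline{\phi(-p)}$. Thus
$\norm{U_-}\le\sqrt{M/\pi}$ as well, and the triangle inequality completes the
proof.
\end{proof}

\begin{remark}
Without the splitting, the kernel has modulus $(2\pi T)^{-1/2}$ for every
trajectory, because some ray always joins the two points. That ray enters the
convex region $x>\gamma(t)$ at one point and leaves it at the other. The
splitting separates entering rays from leaving rays, which is the source of
the factor $1/h$.
\end{remark}

\subsection{A lower bound on flat intervals}

Let $\nu$ be a finite complex measure with compact support in $J$. The
functional $f\mapsto\int\Phi(\gamma(t),t)\d\nu(t)$ has norm
$\norm m_2\in[0,\infty]$, where
$m(p)=(2\pi)^{-1/2}\int e^{i(\gamma(t)p-tp^2/2)}\d\nu(t)$. For $\epsilon>0$
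and $\zeta=\epsilon+i(t-s)$, a Gaussian integration gives
\begin{align}
\int_\R|m(p)|^2e^{-\epsilon p^2/2}\d p=\iint\frac1{\sqrt{2\pi\zeta}}
\exp\Bigl(-\frac{(\gamma(t)-\gamma(s))^2}{2\zeta}\Bigr)
\d\nu(t)\d\overline\nu(s).\label{gauss}
\end{align}

\begin{lemma}\label{lem:flat}
Let $I$ be a flat interval, let $\eta$ be the average of the values of
$\gamma'$ at its endpoints, and let $\nu$ be a finite positive measure on $I$.
Then the functional
\begin{align}
\ell(f)=\int_Ie^{-i(\eta\gamma(t)-\eta^2t/2)}\Phi(\gamma(t),t)\d\nu(t)
\end{align}
satisfies $\norm\ell^2\ge(4\pi)^{-1/2}\iint|t-s|^{-1/2}\d\nu(t)\d\nu(s)$.
\end{lemma}

\begin{proof}
After shifting $p$ by $\eta$, we see that $\norm\ell^2$ is the limit of
(\ref{gauss}) as $\epsilon\to0$, with $\gamma(t)$ replaced by
$\gamma(t)-\eta t$. Since $I$ is flat, this function has slope at most
$\frac12|I|^{-1/2}$ in modulus on $I$. Therefore, the argument of the
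exponential in (\ref{gauss}) has modulus at most $1/8$, and the kernel has
positive real part. For $t\ne s$, the real part tends to
$(2\pi|t-s|)^{-1/2}\cos(\pi/4-\varphi)$ for some $\varphi\in[0,1/8]$, which is
at least $(4\pi|t-s|)^{-1/2}$. For $t=s$, it tends to infinity. The result
follows from Fatou's lemma.
\end{proof}

\section{Intensity Along Convex Trajectories}

In this section, we prove inequality (\ref{main}), characterize the measures
for which $N(\gamma,\mu)$ is finite, and show that the parabola is not
extremal.

\subsection{A universal inequality}

\begin{theorem}\label{thm:main}
For every convex $C^1$ function $\gamma$ on an open interval,
\begin{align}
N(\gamma,\mu_\gamma)\le28\sqrt2\,\pi^{-2/3}<18.5.
\end{align}
\end{theorem}

\begin{proof}
The class of trajectories is closed under reflection, so by Theorem
\ref{thm:reduce} it suffices to prove (\ref{posker}) for $\mu=\mu_\gamma$ with
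$M=7\sqrt2\,\pi^{1/3}$. If $V=0$, then $\gamma''(t)$ vanishes whenever it
exists, so such pairs $(s,t)$ form a null set. On the remaining pairs $h>0$,
and we define
\begin{align}
Z=hV^2\sqrt T=HS^2.
\end{align}
This quantity is nondecreasing in $t$ and nonincreasing in $s$. We have
$\partial_th=T\gamma''(t)$ and $\partial_sh=-V$. Thus, wherever $\gamma''$
exists, the inequality between the arithmetic and geometric means gives
\begin{align}
\partial_t\log Z&\ge\frac{T\gamma''(t)}h+\frac1{4T}+\frac1{4T}
\ge a\,\gamma''(t)^{1/3},&a&=3\Bigl(\frac1{16hT}\Bigr)^{1/3},\label{dt}\\
-\partial_s\log Z&\ge\frac{2\gamma''(s)}V+\frac V{2h}+\frac V{2h}
\ge b\,\gamma''(s)^{1/3},&b&=3\Bigl(\frac V{2h^2}\Bigr)^{1/3}.\label{ds}
\end{align}

Next, we compare $k$ with $\sqrt{ab}$. Let $H_0=\sqrt{2/\pi}$. Then
$k^2=T^{-1}\max(H,H_0)^{-2}$ and $ab=9\cdot2^{-5/3}S^{1/3}/(HT)$. Since
$S=(Z/H)^{1/2}$,
\begin{align}
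\frac{k^2}{ab}=\frac{2^{5/3}}9\,\frac{H^{7/6}Z^{-1/6}}{\max(H,H_0)^2}
\le\frac{2^{5/3}}9\min\bigl(H_0^{-2}Z^{2/9},\,H_0^{-5/6}Z^{-1/6}\bigr),
\end{align}
where the first bound uses $H\le Z^{1/3}$. Equivalently,
$k\le\sqrt{ab}\,w(Z)$, where
\begin{align}
w(Z)=\frac{2^{5/6}}3H_0^{-2/3}
\min\bigl((Z/H_0^3)^{1/9},\,(Z/H_0^3)^{-1/12}\bigr).
\end{align}
The function $W(Z)=\int_0^Zw(u)\d u/u$ increases from $0$ to
$\frac13 2^{5/6}H_0^{-2/3}(9+12)=M$. The integral of the derivative of a
monotone function is at most its total variation in modulus. Hence (\ref{dt})
and (\ref{ds}) give
\begin{align}
\int_{t>s}a\,w(Z)\d\mu(t)&\le\int_{t>s}\partial_tW(Z)\d t\le M
\quad\text{for every }s,\\
\int_{s<t}b\,w(Z)\d\mu(s)&\le-\int_{s<t}\partial_sW(Z)\d s\le M
\quad\text{for every }t.
\end{align}
By the Cauchy--Schwarz inequality, the left side of (\ref{posker}) is at most
\begin{align}
\Bigl(\iint_{s<t}a\,w(Z)g(s)^2\d\mu\d\mu\Bigr)^{1/2}
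\Bigl(\iint_{s<t}b\,w(Z)g(t)^2\d\mu\d\mu\Bigr)^{1/2}\le M\int g^2\d\mu,
\end{align}
as required.
\end{proof}

\begin{remark}
The exponent $1/3$ is forced by the symmetry
$\Phi\mapsto\lambda^{1/2}\Phi(\lambda x,\lambda^2t)$. Convexity cannot be
dropped. The curves $\gamma(t)=n^{-1}\sin nt$, $0<t<1$, stay in a region where
a fixed Gaussian beam is bounded away from zero, while
$\int|\gamma''|^{1/3}\d t\to\infty$ as $n\to\infty$.
\end{remark}

\subsection{Characterization of the admissible measures}

\begin{definition}
Given a trajectory $\gamma$ and a measure $\mu$, let
\begin{align}
B(\gamma,\mu)=\sup_I\frac1{\mu(I)}\iint_{I\times I}
\frac{\mathrm{d}\mu(t)\d\mu(s)}{|t-s|^{1/2}},
\end{align}
where the supremum is over flat intervals with $\mu(I)>0$.
\end{definition}

\begin{theorem}\label{thm:char}
For every convex $C^1$ function $\gamma$ on an open interval $J$, and every
nonzero locally finite positive Borel measure $\mu$ on $J$,
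\begin{align}
(4\pi)^{-1/2}B(\gamma,\mu)\le N(\gamma,\mu)\lesssim B(\gamma,\mu).
\end{align}
\end{theorem}

\begin{proof}
For the lower bound, apply Lemma \ref{lem:flat} with $\nu=\mu|_I$, and note
that $\norm\ell^2\le\mu(I)N(\gamma,\mu)$ by the Cauchy--Schwarz inequality.

For the upper bound, suppose that $B=B(\gamma,\mu)<\infty$. Every point lies
in a flat interval, so $\mu$ has no atoms. Restricting $\mu$ to a compact
interval $J_0\subset J$ does not increase $B$, so by monotone convergence we
may assume that $\mu$ is supported in $J_0$. Since $B$ is invariant under
reflection, it suffices to prove (\ref{posker}) with $M\lesssim B$.

We first treat the pairs with $S\le1$. Starting from the left, divide $J_0$
into consecutive flat intervals $I_1,\dots,I_n$, all but the last of which are
cells. The process terminates, since $\gamma'$ is bounded on $J_0$. If $[s,t]$
is flat, with $s\in I_j$ and $t\in I_l$, then $|j-l|\le2$. Let
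$g_j=g\one_{I_j}$, and let $Q$ be the bilinear form with kernel $|t-s|^{-1/2}$
with respect to $\mu$. The function $|t|^{-1/2}$ is a positive multiple of
$|t|^{-1/4}*|t|^{-1/4}$, so $2Q(g_j,g_l)\le Q(g_j,g_j)+Q(g_l,g_l)$. Applying
Theorem \ref{thm:ks} to each measure $\mu|_{I_j}$, we get
\begin{align}
\iint_{s<t,\ S\le1}k(t,s)g(t)g(s)\d\mu\d\mu\lesssim\sum_jQ(g_j,g_j)
\lesssim B\int g^2\d\mu.\label{near}
\end{align}

Next, we bound the measure of an arbitrary compact interval. If $I$ is flat,
then $\mu(I)\le B|I|^{1/2}$, since $|t-s|\le|I|$ on $I\times I$. Suppose now
that $I$ has length $T'$ and slope increment $V'$, and let
$n=\max(1,\lceil(V'^2T')^{1/3}\rceil)$. Cut $I$ into $n$ parts of equal
length, and also into $n$ parts of equal slope increment. The common
refinement consists of at most $2n$ flat intervals, so
\begin{align}
\mu(I)\le B\sqrt{2nT'}\lesssim B\bigl(T'^{1/2}+V'^{1/3}T'^{2/3}\bigr).
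\label{growth}
\end{align}

Finally, we divide the pairs with $S>1$ into the sets
\begin{align}
\Omega_{X,Y}=\{s<t:\ X\le\max(1,H)<2X,\ \ Y<S\le2Y\},
\end{align}
where $X,Y\in\{1,2,4,\dots\}$. Consider a nonempty section of $\Omega_{X,Y}$,
with either $s$ or $t$ fixed. Along it, $V=S/\sqrt T$ is a nondecreasing
function of $T$, while $S$ varies by a factor of at most $2$. Hence $T$ lies
in an interval $[T_0,4T_0]$, and throughout the section
\begin{align}
k\lesssim\frac1{X\sqrt{T_0}},\qquad h\le4X\sqrt{T_0},\qquad
\frac Y{2\sqrt{T_0}}\le V\le\frac{2Y}{\sqrt{T_0}}.
\end{align}
If $s$ is fixed and $t_1<t_2$ lie in the section, then (\ref{hdef}) gives
$h(t_2,s)\ge T_0(\gamma'(t_2)-\gamma'(t_1))$. The section is thus contained in
an interval with $T'\le3T_0$ and $V'\le4X/\sqrt{T_0}$. By (\ref{growth}),
\begin{align}
\int k\,\one_{\Omega_{X,Y}}\d\mu(t)\lesssim BX^{-2/3}.
\end{align}
If $t$ is fixed and $s_1<s_2$ lie in the section, then (\ref{hdef}) gives
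$h(t,s_1)\ge(s_2-s_1)V(t,s_2)$. The section is thus contained in an interval
with $T'\le8XT_0/Y$ and $V'\le2Y/\sqrt{T_0}$. By (\ref{growth}),
\begin{align}
\int k\,\one_{\Omega_{X,Y}}\d\mu(s)
\lesssim\frac BX\bigl(X^{1/2}Y^{-1/2}+X^{2/3}Y^{-1/3}\bigr)
\lesssim BX^{-1/3}Y^{-1/3}.
\end{align}
By Schur's test, the operator on $L^2(\mu)$ with kernel $k\one_{\Omega_{X,Y}}$
has norm $\lesssim BX^{-1/2}Y^{-1/6}$. Summing over $X$ and $Y$, and adding
(\ref{near}), we obtain (\ref{posker}).
\end{proof}

\subsection{Trajectories that improve on the parabola}

\begin{theorem}\label{thm:sqrt}
Let $\gamma(t)=-4\omega^{-3/2}\sqrt t$ on $(0,\infty)$, and let
$q_*=-2^{-1/3}x_*=0.808\ldots$. Then, as $\omega\to0^+$,
\begin{align}
N(\gamma,\mu_\gamma)\ge N_{\ai}\Bigl(1+\frac{q_*}{30}\omega^2+o(\omega^2)\Bigr).
\end{align}
In particular, $N(\gamma,\mu_\gamma)>N_{\ai}$ for all sufficiently small
$\omega>0$.
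\end{theorem}

\begin{proof}
Here $\mathrm{d}\mu_\gamma=(\omega t)^{-1/2}\d t$. By duality,
$N(\gamma,\mu_\gamma)$ is the supremum of $\norm m_2^2$ over
$\mathrm{d}\nu=g\d\mu_\gamma$, where $g$ is continuous, compactly supported,
and of unit norm in $L^2(\mu_\gamma)$. By dominated convergence, we may set
$\epsilon=0$ in (\ref{gauss}). We substitute $t=e^{\omega\tau}$, and replace
$g$ by $(\omega t)^{1/4}g$, which has unit norm in $L^2(\mathrm{d}\tau)$. The
kernel in (\ref{gauss}) then becomes the integrable Hermitian convolution
kernel
\begin{align}
\Bigl(\frac\omega{4\pi i\sinh(\omega r/2)}\Bigr)^{1/2}
\exp\Bigl(\frac{8i}{\omega^3}\tanh\frac{\omega r}4\Bigr),\qquad r=\tau-\tau'.
\end{align}
Thus $N(\gamma,\mu_\gamma)$ is the supremum of the Fourier transform of this
kernel. With $z=\omega r/4$, the value of the transform at the frequency
$2/\omega^2-q$ is
\begin{gather}
n_\omega(q)=2\Re\int_0^\infty(2\pi ir)^{-1/2}\alpha(z)
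e^{ir^3\beta(z)+iqr}\d r,\label{nom}\\
\alpha(z)=\Bigl(\frac{2z}{\sinh2z}\Bigr)^{1/2}=1-\frac{z^2}3+\cdots,\qquad
\beta(z)=\frac{\tanh z-z}{8z^3}=-\frac1{24}+\frac{z^2}{60}+\cdots.
\end{gather}

Let $0<\omega\le1$ and $0\le q\le1$. In the sector $-\pi/6\le\arg r\le0$, the
functions $\tanh z$ and $e^{-i(2/\omega^2-q)r}$ are bounded, and $\alpha$
decays exponentially. We may therefore move the contour to the ray
$r=\rho e^{-i\pi/6}$. On this ray, $z=(\sqrt3-i)u$ with $u=\omega\rho/8$, and
\begin{align}
\Re\bigl(ir^3\beta(z)\bigr)
&=\frac8{\omega^3}\Bigl(\frac{\sin2u}{\cosh(2\sqrt3u)+\cos2u}-u\Bigr)\notag\\
&\le\frac8{\omega^3}\Bigl(\frac{2u}{2+4u^2}-u\Bigr)
\le-\frac{\rho^3}{32+\rho^2}.
\end{align}
Moreover, $|\alpha-1|+|\beta+1/24|\lesssim|z|^2$ on the ray. It follows that
the difference between the integrands of (\ref{nom}) and (\ref{aisq}), divided
by $\omega^2$, is dominated by a constant times the integrable function
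$\rho^{-1/2}(\rho^2+\rho^5)\exp(\rho/2-\rho^3/(32+\rho^2))$. As $\omega\to0$,
this quotient tends to the integrand of (\ref{aisq}) times $-r^2/48+ir^5/960$.
Denoting the function (\ref{aisq}) by $n_0(q)$, we conclude that
\begin{align}
n_\omega(q)=n_0(q)+\omega^2\Bigl(\frac{n_0''(q)}{48}
+\frac{n_0^{(5)}(q)}{960}\Bigr)+o(\omega^2).\label{nexp}
\end{align}
By the Airy equation, $n_0'''=-8qn_0'-4n_0$, and hence
$n_0^{(5)}=-20n_0''-8qn_0'''$. At $q=q_*$, we have $n_0=N_{\ai}$, $n_0'=0$ and
$n_0''=-4q_*N_{\ai}$, so $n_0^{(5)}=112q_*N_{\ai}$. The coefficient of
$\omega^2$ in (\ref{nexp}) is therefore $q_*N_{\ai}/30$.
\end{proof}

\section{Applications}

In this section, we first find the energy cost of a prescribed intensity
pattern on a trajectory. We then find the longest propagation distance along
the Airy parabola, and compare it with that of the eigenfunction beams.

\subsection{The energy needed for prescribed intensities}

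\begin{theorem}\label{thm:cost}
Let $I_1,\dots,I_n$ be non-overlapping cells of a trajectory $\gamma$, and let
$\theta_1,\dots,\theta_n\ge0$. Let $E$ be the infimum of the energies of the
beams for which the mean of $|\Phi(\gamma(t),t)|^2$ over $I_j$ is at least
$\theta_j$, for all $j$. Then
\begin{align}
\sum_j\theta_j|I_j|^{1/2}\lesssim E
\le\frac{3\sqrt\pi}4\sum_j\theta_j|I_j|^{1/2}.
\end{align}
\end{theorem}

\begin{proof}
Let $\mathrm{d}\mu=\sum_j|I_j|^{-1/2}\one_{I_j}\d t$. A flat interval $I$
overlaps at most three of the cells, and
$\int_0^T\int_0^T|t-s|^{-1/2}\d t\d s=\frac83T^{3/2}$. Since the form $Q$ is
positive,
\begin{align}
Q(\one_I,\one_I)\le3\sum_j\frac83\frac{|I\cap I_j|^{3/2}}{|I_j|}\le8\mu(I).
\end{align}
Thus $B(\gamma,\mu)\le8$, and Theorem \ref{thm:char} gives the lower bound.

For the upper bound, let $\ell_j$ be the functional of Lemma \ref{lem:flat},
where $\nu$ is normalized Lebesgue measure on $I_j$. The mean intensity over
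$I_j$ is at least $|\ell_j(f)|^2$. Hence $\ell_j$ is bounded, and by the lemma
$\norm{\ell_j}^2\ge\frac4{3\sqrt\pi}|I_j|^{-1/2}$. It remains to apply Theorem
\ref{thm:ball} with $r_j^2=\theta_j/\norm{\ell_j}^2$.
\end{proof}

\subsection{Beams with the longest propagation distance}

\begin{definition}\label{def:dist}
The propagation distance of a beam at the threshold $\theta>0$ is
\begin{align}
D(\Phi,\theta)=\sup_{y\in\R}
\bigl|\{t:|\Phi(y+t^2/4,t)|^2\ge\theta\}\bigr|.
\end{align}
Let $D_{\rm opt}(\theta)$ denote its supremum over all beams of unit energy,
and let $D_{\rm eig}(\theta)$ denote its supremum over the eigenfunction
beams, $c\in\R$.
\end{definition}

The idea of flattening the intensity along the trajectory is not new (see, for
example, \cite{gouts}). The following theorem shows that it can be carried out
with a bounded loss of distance.

\begin{theorem}\label{thm:opt}
There is an absolute constant $C$ such that, for all $\theta>0$,
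\begin{align}
\frac{4\pi A^2}\theta-C\le D_{\rm opt}(\theta)\le\frac{4\pi A^2}\theta.
\end{align}
Whenever the lower bound is positive, it is achieved on a single interval of
$t$ by a beam whose density is supported in $[0,2]$.
\end{theorem}

\begin{proof}
The upper bound follows from (\ref{planch}). For the lower bound, let $L>0$,
$I=[-L/2,L/2]$, and
\begin{align}
e(t)=\frac1{1+(t-L/2)^2}+\frac1{1+(t+L/2)^2}.
\end{align}
Fix a Schwartz function $\kappa\ge0$ with integral $1$, whose Fourier
transform is supported in $[-1/2,1/2]$. Uniformly in $L$, we have
$|\kappa*\one_I-\one_I|\lesssim e$ and $e\lesssim\kappa*e\lesssim e$. Thus,
for a sufficiently large absolute constant $C_0$, the function
$G=\kappa*(\one_I+C_0e)$ satisfies $0\le G-\one_I\lesssim e$. Furthermore,
$G'=\kappa(\cdot+L/2)-\kappa(\cdot-L/2)+C_0\kappa'*e$. Hence
\begin{align}
\norm G_2^2=L+O(1),\qquad\norm{G'}_2^2=O(1).
\end{align}
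Write $G(t)=\int_{-1}^1P(v)e^{ivt/2}\d v$, and define a density supported in
$[0,2]$ by
\begin{align}
\sigma(v+1)=\frac{P(v)}{\ai(x_*+v)},\qquad|v|\le1.\label{optsig}
\end{align}
By (\ref{onpar}) with $y=x_*-1$, the corresponding beam has intensity
$G(t)^2\ge1$ on the parabola for $t\in I$. Since $\ai$ is positive on
$[x_*-1,x_*+1]$ and $\ai'(x_*)=0$, we have $\ai(x_*+v)^{-2}=A^{-2}+O(v^2)$ for
$|v|\le1$. By Plancherel's theorem,
\begin{align}
\norm\sigma_2^2=\frac{\norm G_2^2}{4\pi A^2}+O(\norm{G'}_2^2)
\le\frac{L+C}{4\pi A^2}.
\end{align}
It remains to normalize $\sigma$ and take $L=4\pi A^2/\theta-C$.
\end{proof}

\begin{remark}
The beam (\ref{optsig}) also retains the Airy profile. By (\ref{onpar}),
$|\Phi(x-1+t^2/4,t)|=|\kappa_x*(\one_I+C_0e)(t)|$, where $\kappa_x$ is a
Schwartz function, depending continuously on $x$, with integral $\ai(x)/A$.
For $t\in I$, this equals $|\ai(x)|/A+O(e(t))$, uniformly in $L$ and locally
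uniformly in $x$.
\end{remark}

Since $18.5<6.5N_{\ai}$, Theorem \ref{thm:main} limits what can be gained by
leaving the parabola.

\begin{corollary}
Let $\gamma$ be a trajectory with $\gamma''\ge1/2$ almost everywhere. For
every beam of unit energy, the set where $|\Phi(\gamma(t),t)|^2\ge\theta$ has
measure at most $6.5\cdot4\pi A^2/\theta$.
\end{corollary}

\subsection{The propagation distance of the eigenfunction beams}

\begin{theorem}\label{thm:eig}
As $\theta\to0$, we have $\theta D_{\rm eig}(\theta)\to4A^2$. Consequently,
\begin{align}
\lim_{\theta\to0}\frac{D_{\rm opt}(\theta)}{D_{\rm eig}(\theta)}=\pi.
\end{align}
\end{theorem}

\begin{proof}
For $G\in L^2(\R)$, let $\Lambda(G,\theta)=\theta\,|\{|G|^2\ge\theta\}|$. Then
$\Lambda(G,\theta)\le\norm G_2^2$, and $\Lambda(G,\theta)\to0$ as $\theta\to0$
by dominated convergence. For $0<\epsilon<1$, the triangle inequality gives
\begin{align}
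\Lambda(G,\theta)\le(1-\epsilon)^{-2}
\Lambda\bigl(\widetilde G,(1-\epsilon)^2\theta\bigr)
+\epsilon^{-2}\norm{G-\widetilde G}_2^2.\label{stab}
\end{align}
By (\ref{onpar}), $\theta D_{\rm eig}(\theta)=\sup_{c,y}\Lambda(G_{c,y},\theta)$,
where
\begin{align}
G_{c,y}(t)=\int_0^\infty\psi_{0,c}(v)\ai(y+v)e^{ivt/2}\d v.
\end{align}
For the upper bound, it suffices to consider sequences $(\theta,c,y)$ along
which $\theta\to0$, while $c$ and $y$ converge in $[-\infty,\infty]$. We are
free to pass to further subsequences.

Suppose that $c\to-\infty$. By Lemma \ref{lem:minus}, the mass of
$\psi_{0,c}^2$ on an interval of any fixed length tends to zero, uniformly in
its position. Since $\ai$ vanishes at $\pm\infty$, formula (\ref{planch})
gives $\norm{G_{c,y}}_2\to0$. Hence $\Lambda(G_{c,y},\theta)\to0$.

Suppose that $c$ has a finite limit. The operators $\mathcal T_c$ are compact,
nonzero and norm-continuous in $c$, and
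$\psi_{0,c}=\pm\mathcal T_c\psi_{0,c}/\norm{\mathcal T_c}$. Thus $\psi_{0,c}$
converges in $L^2$ along a subsequence. By dominated convergence and
Plancherel's theorem, so does $G_{c,y}$. Applying (\ref{stab}) with
$\widetilde G$ equal to the limit, we again find that
$\Lambda(G_{c,y},\theta)\to0$.

Suppose that $c\to\infty$. By Lemma \ref{lem:plus} and the uniform continuity
of $\ai$ on $\R$,
\begin{align}
\sup_y\norm{G_{c,y}-\ai(y)G_c}_2\to0,\qquad
G_c(t)=\frac{\sqrt2\,c^{1/4}}{\sqrt c-it/2}.\label{lor}
\end{align}
When the set $\{|G_c|^2\ge\theta\}$ has length $L>0$, we have
\begin{align}
\Lambda(G_c,\theta)=\frac{2\sqrt c\,L}{c+L^2/16}\le4,
\end{align}
with equality at $L=4\sqrt c$, that is, at $\theta=c^{-1/2}$. By (\ref{stab})
and (\ref{lor}), $\limsup\Lambda(G_{c,y},\theta)\le4A^2$.

For the lower bound, choose $c$ so that $\theta=(1-\epsilon)^2A^2c^{-1/2}$.
Then (\ref{stab}) and (\ref{lor}) give
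\begin{align}
4A^2=\Lambda(AG_c,A^2c^{-1/2})
\le(1-\epsilon)^{-2}\Lambda(G_{c,x_*},\theta)+o(1)
\end{align}
as $\theta\to0$, and $\epsilon$ is arbitrary. The limit of the ratio now
follows from Theorem \ref{thm:opt}.
\end{proof}

\begin{remark}
Theorem \ref{thm:eig} does not affect the extremal property proved in
\cite{shen}, which concerns the energy of the initial profile on a half-line.
It concerns only the distance of Definition \ref{def:dist}, in the limit of
long distances. In that limit, the intensity of the best eigenfunction beam
along the parabola approaches a Lorentzian, and the largest rectangle under a
Lorentzian contains a fraction $1/\pi$ of its area.
\end{remark}

\section{Conclusions}

For the paraxial wave equation in one transverse dimension, we have shown that
the intensity of a beam, integrated against affine arclength along any convex
$C^1$ trajectory, is at most an absolute constant times its energy. The best
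constant is strictly greater than its value $2.86\ldots$ for parabolas, and is
less than $18.5$. Its exact value remains open. We have also characterized all
admissible measures on such a trajectory by a condition on its flat intervals.

Along the Airy parabola, we have found the longest distance over which a beam
of unit energy can exceed a given intensity, up to an additive constant. As
that intensity tends to zero, this distance is asymptotically $\pi$ times the
distance reached by the best Airy eigenfunction beam.

\appendix
\section{Appendix: Limiting Behavior of the Eigenfunction $\psi_{0,c}$}

The limiting forms of the eigenfunctions are identified in Appendix A of
\cite{shen}. In this section, we derive the two norm estimates used above from
the variational characterization (\ref{form}).

\begin{lemma}\label{lem:plus}
As $c\to\infty$, we have
$\norm{\psi_{0,c}-\sqrt2\,c^{1/4}e^{-\sqrt c\,x}}_{L^2[0,\infty)}\to0$.
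\end{lemma}

\begin{proof}
The function $\phi(u)=c^{-1/4}\psi_{0,c}(u/\sqrt c)$ minimizes
$\int(u\phi'^2+u\phi^2+c^{-3/2}u^2\phi^2)\d u$ among unit vectors. The first
two terms form the quadratic form of the Laguerre operator, whose eigenvalues
are $1,3,5,\dots$, and whose ground state is $\phi_0=\sqrt2e^{-u}$. Comparing
$\phi$ with $\phi_0$, we get
\begin{align}
1+2\bigl(1-\langle\phi,\phi_0\rangle^2\bigr)\le1+\tfrac12c^{-3/2}.
\end{align}
Since both functions are positive, $\langle\phi,\phi_0\rangle\to1$.
\end{proof}

\begin{lemma}\label{lem:minus}
Let $b=-c/2$. As $c\to-\infty$,
\begin{align}
\int_0^{b/2}\psi_{0,c}^2\d x=O(b^{-3/2}),\qquad
\sup_{x\ge b/2}\psi_{0,c}(x)^2=O(b^{-1/4}).
\end{align}
\end{lemma}

\begin{proof}
The function $\psi=\psi_{0,c}$ minimizes $\int(x\psi'^2+(x-b)^2\psi^2)\d x$
among unit vectors. A bump of width $b^{1/4}$ centered at $b$ shows that the
minimum is $O(b^{1/2})$. This gives the first estimate, together with
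$\int_{b/2}^\infty\psi'^2\d x=O(b^{-1/2})$. The second estimate follows from
$\psi(x)^2\le2\int_x^\infty|\psi\psi'|$ and the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
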